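# How Much Structure Confines Disjunction? A Classification of Deletion Distances for Answer Set Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Hecher and Kiesel studied which structural parameters allow the consistency of disjunctive logic programs to be decided in single-exponential time, that is, in time $2^{\mathrm{poly}(k)}\cdot\mathrm{poly}(n)$. For bounded rule size they named vertex cover size as such a parameter, and they expected little from smaller ones. We classify all parameters that count vertex deletions to a hereditary graph class $\mathcal C$, for programs with at most $c$ atoms per rule and any fixed $c\ge3$.

Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. On the incidence graph, single-exponential time is possible exactly if $\mathcal C$ misses some path. On the primal graph, it is possible exactly if $\mathcal C$ has bounded treedepth. All other cases need double-exponential time. If also $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, then the incidence parameter admits a polynomial kernel exactly if $\mathcal C$ misses both a path and a star forest.

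For primal distance to treedepth $d$, we determine the optimal degree of $\mathrm{poly}(k)$ under the Satisfiability Hypothesis. For $c=3$ it is $1$ at depth one, $3$ at depth two, and $2^d$ at depth $d\ge3$. For vertex cover size we remove the bound on rule size and reduce the exponent to $O(k)$.

## Introduction

Deciding whether a disjunctive program has an answer set is $\Sigma_2^P$-complete (Eiter and Gottlob 1995). Small treewidth makes this problem tractable, but the known algorithms are double-exponential in the width (Jakl, Pichler, and Woltran 2009). It is therefore natural to look for a more restrictive parameter that saves one exponential.

Hecher and Kiesel (2024) approached this question from both sides. For rules of size at most $c$, they stated a polynomial kernel and a runtime of $2^{O(k^c)}\cdot\mathrm{poly}(n)$ in the vertex cover size $k$. They also gave double-exponential lower bounds for several parameters, among them the feedback vertex size and treedepth of the incidence graph. The reduction behind these two bounds uses one rule of unbounded size. They concluded that parameters below vertex cover size are unlikely to help.

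Vertex cover size is the number of vertex deletions that lead to an edgeless graph, and feedback vertex size is the number that lead to a forest. Every graph class $\mathcal C$ defines such a *distance to $\mathcal C$*. We ask:

- For which classes does the distance admit a single-exponential algorithm, and for which a polynomial kernel?
- When such an algorithm exists, what is the best exponent?
- Does vertex cover size need a bound on rule size at all?

**Contributions.** Below, $c\ge3$ is a fixed bound on rule size and $\mathcal C$ is hereditary, that is, closed under induced subgraphs.

- We decide consistency in time $3^k\cdot\mathrm{poly}(n)$ for primal and $8^k\cdot\mathrm{poly}(n)$ for incidence vertex cover size $k$, with rules of *any* size (Theorem 1).
- We give single-exponential algorithms below vertex cover size, namely for the distance to every fixed treedepth $d$. On the primal graph the exponent is $O(k^{e(c,d)})$, with an extra factor $\log k$ for $d=2$, where
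$$e(c,1)=1,\qquad e(c,2)=2c-3,\qquad e(c,d)=(c-2)(2^d-1)+1\quad\text{for } d\ge3 .$$
Under the Satisfiability Hypothesis, none of these degrees can be lowered (Theorems 2 and 6).
- Assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, we prove a double-exponential lower bound for the distance to disjoint paths. It holds on both graphs and with three atoms per rule (Theorem 3). Under the same assumption, this classifies the runtime for every $\mathcal C$ (Theorems 4 and 5).
- Assuming also $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, we classify polynomial kernels on the incidence graph (Theorem 4). For *primal* vertex cover size, this assumption excludes a polynomial kernel, so the kernel claimed by Hecher and Kiesel for that graph needs a correction (Proposition 4).

The algorithms are unconditional. The lower bounds avoid the Exponential Time Hypothesis, which was reported false in 2026 (see Brunner et al. 2026).

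**Related Work.** Lampis and Mitsou (2017) showed that $\exists\forall$-satisfiability is double-exponential in the primal vertex cover size, and single-exponential if clauses have bounded size. Their idea of letting the universal player point to a clause underlies the reductions of Hecher and Kiesel, and ours as well. Grigorjew and Lampis (2026) write such pointers in a large base to obtain polynomial exponents, and we use this encoding. Fichte et al. (2023) study quantified formulas under feedback vertex size, treedepth, and deletion to small components.

Our tables of counter-models follow Jakl, Pichler, and Woltran (2009), and our reductions use the saturation technique of Eiter and Gottlob (1995). Distance to bounded treedepth is an established parameter for graph problems, where it often leads to obstructions of bounded size (Jaffke and Jansen 2017; Bougeret and Sau 2019). Our exact exponents come from a finer observation: the widest clauses that a part of a program can impose do not depend on the answer set candidate.

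## Preliminaries

**Answer Set Programming (ASP).** A *rule* $r$ has the form
$$a_1\vee\dots\vee a_l\leftarrow a_{l+1},\dots,a_m,\neg a_{m+1},\dots,\neg a_o$$
with distinct atoms. Its head, positive body, and negative body are $H_r$, $B_r^+$, and $B_r^-$. A *$c$-program* is a set of rules with at most $c$ atoms each, and $3$-programs are called *normalized*. We write $n$ for the size of the input program $\Pi$.

A set $I$ of atoms *satisfies* $r$ if it meets $H_r\cup B_r^-$ or does not contain $B_r^+$. It is an *answer set* if it is a minimal model of the *reduct* $\Pi^I=\{H_r\leftarrow B_r^+\mid r\in\Pi,\ B_r^-\cap I=\emptyset\}$. *Consistency* asks whether an answer set exists. A rule is *active* under $I$ if $B_r^+\subseteq I$ and $B_r^-\cap I=\emptyset$. An active rule with $H_r\cap I=\{a\}$ *supports* $a$. By minimality, every atom of an answer set is supported.

**Graph Representations.** The *primal graph* $\mathcal G_\Pi$ joins atoms that share a rule. The bipartite *incidence graph* $\mathcal I_\Pi$ joins each rule to its atoms. The *distance* of a graph to a nonempty class $\mathcal C$ is the least number of vertices whose deletion leaves a member of $\mathcal C$. In asymptotic bounds we take $k\ge2$. A *polynomial kernel* maps $\Pi$ in polynomial time to a program of size $k^{O(1)}$ that is consistent iff $\Pi$ is.

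**Treedepth.** An *elimination forest* of a graph is a rooted forest on its vertices in which every graph edge joins an ancestor and a descendant. The *treedepth* is the least height of such a forest, where height counts vertices. Thus treedepth at most one means edgeless, and treedepth at most two means star forest. By depth-first search, a graph with no path on $L$ vertices has treedepth less than $L$.

**Proposition 1** (Galvin, Rival, and Sands 1982). *For every $t$ there is an $L$ such that every graph with a path on $L$ vertices has an induced path on $t$ vertices or a subgraph $K_{t,t}$.*

**Proposition 2** (Dvořák, Giannopoulou, and Thilikos 2012). *There is a function $f$ such that every graph of treedepth greater than $d$ has a subgraph of treedepth greater than $d$ on at most $f(d)$ vertices.*

Fix $d$, and let a graph have distance $k$ to treedepth at most $d$. Greedily deleting the subgraphs of Proposition 2 gives a deletion set of size $O(k)$ in polynomial time. An elimination forest of height at most $d$ for the rest is then found by polynomial-time exhaustive search.

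**Complexity Assumptions.** The *size* $s$ of a 3-CNF is its number of variables plus clauses. The *Satisfiability Hypothesis (SH)* says that there is no $\varepsilon>0$ for which 3-SAT is solvable in time $2^{O(s^{1-\varepsilon})}$ (Stearns and Hunt 1990; Brunner et al. 2026). It implies $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}=\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$.

**Proposition 3** (Fortnow and Santhanam 2011). *Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time algorithm maps CNF formulas with $N$ variables to equivalent instances of size $N^{O(1)}$ of any fixed problem.*

We call a 3-CNF *regular* if every variable has two positive occurrences and one negative occurrence. Every 3-CNF can be made regular with linear growth (Tovey 1984). To do so, give each occurrence its own variable, link the copies of a variable by a cycle of implications, and flip signs where needed.

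## Vertex Cover Needs No Bound on Rule Size

We first describe how a part of a program interacts with the rest. Let $P$ be a set of rules over disjoint sets $U$ of *outer* and $T$ of *inner* atoms. For $X\subseteq U$ and $Y\subseteq T$, define the *trace*
$$\mathrm{tr}_P(X,Y)=\{J\subseteq X\mid J\cup J'\models P^{X\cup Y}\text{ for some }J'\subseteq Y\}.$$
We call $Y$ *admissible* for $P$ and $X$ if $X\cup Y\models P^{X\cup Y}$ and no $J'\subsetneq Y$ satisfies $X\cup J'\models P^{X\cup Y}$. The trace of an admissible set contains $X$.

**Example 1.** Let $P=\{a\vee x\leftarrow;\ \ y\leftarrow a\}$, where only $a$ is inner. For $X=\{y\}$, the only admissible set is $\{a\}$, and its trace is $\{\{y\}\}$. For $X=\{x,y\}$, it is $\emptyset$, with trace $\{\{x\},\{x,y\}\}$. Accordingly, $\{y,a\}$ is an answer set and $\{x,y\}$ is not.

**Lemma 1** (Composition).

1. *$X\cup Y$ is an answer set of $P$ iff $Y$ is admissible and $\mathrm{tr}_P(X,Y)=\{X\}$.*
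2. *Let $P=\bigcup_iP_i$, where the $P_i$ have outer atoms $U$ and their inner atom sets $T_i$, possibly empty, partition $T$. Then $\mathrm{tr}_P(X,Y)=\bigcap_i\mathrm{tr}_{P_i}(X,Y\cap T_i)$, and $Y$ is admissible iff every $Y\cap T_i$ is.*
3. *Let $v\in T$ and $X'=X\cup(Y\cap\{v\})$. Let $E$ be the trace of $(X',Y\setminus\{v\})$ when $v$ is treated as outer. Then $\mathrm{tr}_P(X,Y)=\{J\setminus\{v\}\mid J\in E\}$. Moreover, $Y$ is admissible for $X$ iff $Y\setminus\{v\}$ is admissible for $X'$ and, in case $v\in Y$, also $X\notin E$.*

*Proof.* (1) A smaller model of the reduct either omits an atom of $X$, or contains $X$ and omits an atom of $Y$.

(2) Once the outer atoms are fixed, the parts are satisfied independently of each other.

(3) The formula for the trace is immediate. A model $X\cup J'$ with $J'\subsetneq Y$ either agrees with $Y$ on $v$ or has $v\in Y\setminus J'$. A model of the second kind exists iff $v\in Y$ and $X\in E$. ∎

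**Lemma 2** (Single Atoms). *If $T=\{v\}$, then for each $X$ at most one set is admissible.*

*Proof.* If $\emptyset$ is admissible, then $X\models P^X$. Since $P^{X\cup\{v\}}\subseteq P^X$, the set $\{v\}$ is then not admissible. ∎

**Theorem 1** (VC UB). *Consistency of programs with rules of arbitrary size can be decided in time*

1. *$3^k\cdot\mathrm{poly}(n)$, where $k$ is the vertex cover size of $\mathcal G_\Pi$, and*
2. *$8^k\cdot\mathrm{poly}(n)$, where $k$ is the vertex cover size of $\mathcal I_\Pi$.*

*Proof.* (1) Find a minimum vertex cover $S$ by branching, and take its atoms as outer. The program splits into the rules inside $S$ and one part for each other atom. By Lemmas 1 and 2, each $X\subseteq S$ has at most one admissible extension, which is computable in polynomial time. For each $J\subsetneq X$, we test part by part whether $J$ lies in the trace. There are at most $3^k$ pairs $(J,X)$.

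Part (2) is proved in the appendix. ∎

The first algorithm cannot be replaced by a kernel. We use a standard encoding of satisfiability, which Szeider (2011) applied in the same way to feedback width.

**Proposition 4** (Kernel LB). *Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, consistency of $2$-programs has no polynomial kernel in the vertex cover size of $\mathcal G_\Pi$, and none in the distance of $\mathcal I_\Pi$ to star forests.*

*Proof.* Take a CNF with $N$ variables. For each variable $x$, add $x\leftarrow\neg\bar x$ and $\bar x\leftarrow\neg x$. For each clause $C$, add $\leftarrow\neg a_C$, and add $a_C\leftarrow\ell$ for all $\ell\in C$, where a negative literal is written as $\bar x$. The program is consistent iff the formula is satisfiable. Deleting the $2N$ atoms $x,\bar x$ leaves an edgeless primal graph, and an incidence graph that is a star forest. Now apply Proposition 3. ∎

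Theorem 1 of Hecher and Kiesel (2024) claims a kernel with $4^c\binom kc$ atoms for the primal graph. Its proof merges atoms that have the same role. However, a role is a *set* of rules over the cover, while the stated bound counts single rules. Their runtime bound remains true by Theorem 1 above. A polynomial kernel for incidence vertex cover size does exist, and Theorem 4 extends it.

## Bounded Treedepth Keeps Disjunction Single-Exponential

Fix $c\ge3$ and $d\ge1$. Let $\Pi$ be a $c$-program, let $S$ be a set of $O(k)$ atoms, and fix an elimination forest of $\mathcal G_\Pi-S$ of height at most $d$. For a node $v$ we use the following notation:

- $T_v$ consists of $v$ and its descendants;
- $U_v$ consists of $S$ and the proper ancestors of $v$;
- $\Pi_v$ is the set of rules that meet $T_v$.

Then $\Pi_v$ has inner atoms $T_v$ and outer atoms $U_v$, and we write $\mathrm{tr}_v$ for its traces. It consists of the sets $\Pi_u$ for the children $u$ of $v$, together with a set $R_v$ of rules over $U_v\cup\{v\}$.

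In general there are double-exponentially many traces. To bound their number here, we describe them by clauses. Introduce a variable $\hat a$ for every atom $a$, and turn each rule $r$ into the clause
$$\hat r=\bigvee_{a\in H_r}a\ \vee\bigvee_{a\in B_r^+}\neg a\ \vee\bigvee_{a\in B_r^-}\hat a .$$
A pair $(J,I)$ makes $a$ true iff $a\in J$, and makes $\hat a$ true iff $a\in I$. Then $J\models P^I$ iff $(J,I)$ satisfies $\hat P=\{\hat r\mid r\in P\}$. Put
$$w_h=(c-2)2^h+2,\qquad e_h=w_h-(c-1)=(c-2)(2^h-1)+1 .$$
Thus $w_0=c$, $\ w_h=2w_{h-1}-2$, and $e_h=e_{h-1}+w_{h-1}-2$.

**Lemma 3** (Width of Traces). *Let the subtree of $v$ have height at most $h$, and let $Y\subseteq T_v$. There is a CNF $\Phi_{v,Y}$ over the variables $a,\hat a$ with $a\in U_v$, in which no $\hat a$ is negated, such that:*

1. *for all $J\subseteq X\subseteq U_v$, we have $J\in\mathrm{tr}_v(X,Y)$ iff $(J,X)\models\Phi_{v,Y}$;*
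2. *every clause has at most $w_h$ literals;*
3. *every clause not entailed by $\hat\Pi_v$ has at most $e_h$ literals, and at most $w_{h-1}-1$ literals if $v\notin Y$.*

*Proof.* We use induction on $h$. Let $\Psi$ consist of $\hat R_v$ and the formulas $\Phi_{u,Y\cap T_u}$ for the children $u$ of $v$, with tautologies removed. Its clauses have at most $w_{h-1}$ literals, and those not entailed by $\hat\Pi_v$ have at most $e_{h-1}$. By Lemma 1(2), $\Psi$ describes the trace $E$ of Lemma 1(3).

Suppose $v\in Y$. Set $\hat v$ to true, which only deletes clauses. Then replace the clauses containing $v$ or $\neg v$ by all their resolvents on $v$. This quantifies $v$ existentially, so (1) holds. A resolvent has at most $2w_{h-1}-2=w_h$ literals. If it is not entailed, then one of its two parents is not entailed, so it has at most $e_{h-1}+w_{h-1}-2=e_h$ literals.

Suppose $v\notin Y$. Set $v$ and $\hat v$ to false, so again (1) holds. Each remaining clause is unchanged, or it has lost a literal and has at most $w_{h-1}-1$ left. Since $e_{h-1}\le w_{h-1}-1\le e_h$, both (2) and (3) follow. ∎

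Let $\mathrm{base}_v(X)$ be the set of all $J\subseteq X$ such that $(J,X)$ satisfies every clause over the variables $a,\hat a$ with $a\in U_v$ that is entailed by $\hat\Pi_v$. This set does not depend on $Y$, and it contains every trace $\mathrm{tr}_v(X,Y)$. Hence
$$\mathrm{tr}_v(X,Y)=\mathrm{base}_v(X)\cap\{J\mid (J,X)\models N_{v,Y}\},\tag{$*$}$$
where $N_{v,Y}$ consists of the clauses of $\Phi_{v,Y}$ that are not entailed. Only these shorter clauses vary with $Y$.

**Theorem 2** (Treedepth Distance UB). *Fix $c\ge3$ and $d\ge1$. Let $\Pi$ be a $c$-program, and let $k$ be the distance of $\mathcal G_\Pi$ to treedepth at most $d$. Consistency can be decided in time $2^{O(k^{e(c,d)})}\cdot\mathrm{poly}(n)$ if $d\ne2$, and in time $2^{O(k^{e(c,2)}\log k)}\cdot\mathrm{poly}(n)$ if $d=2$.*

*Proof.* The case $d=1$ follows from Theorem 1, and $d=2$ is treated in the appendix. Let $d\ge3$, so that $e(c,d)=e_d$. Compute $S$ and the forest as described after Proposition 2.

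Working bottom-up, we compute for each $v$ and each $X\subseteq U_v$ the family $\tau_v(X)$ of traces of admissible sets. A trace is stored as a vector of $2^{O(k)}$ bits. For each $X'\in\{X,X\cup\{v\}\}$ with $X'\models R_v$, we do the following.

1. Start with the family whose only member is the trace of $R_v$ at $X'$.
2. For each child $u$ in turn, replace the family by all intersections of one of its members with a member of $\tau_u(X')$.
3. Filter and project the resulting family as in Lemma 1(3), and add the results to $\tau_v(X)$.

Finally, for each $X\subseteq S$, combine the roots and the rules inside $S$ as in steps 1 and 2. Accept iff the trace $\{X\}$ appears for some $X$. This is correct by Lemma 1.

By $(*)$, the members of any one family in this computation arise from one fixed set by imposing clauses with at most $e_d$ literals on $O(k)$ variables. There are $O(k^{e_d})$ such clauses. So every family has $2^{O(k^{e_d})}$ members, which gives the runtime. ∎

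## Paths Mark the Limit

We now show that the second exponential returns once the deletion set leaves arbitrarily long paths. The difficulty is that an atom on a path of the incidence graph occurs in only two rules. The choice of a truth value therefore cannot be copied to three clauses. We spread it over two disjunctions instead.

**The Reduction.** Take a regular 3-CNF $F$ of size $s$. Pad it with clauses $y\vee y\vee\neg y$ on fresh variables until it has $2^w$ clauses, where $w=O(\log s)$. Address the clauses by $\{0,1\}^w$. For a variable $x$, let $\alpha_x^1$ and $\alpha_x^3$ be the addresses of its positive occurrences, and let $\alpha_x^2$ be the address of its negative occurrence.

The program $\Pi_F$ has the following rules, for all variables $x$ and all $1\le i\le w$, $\ b\in\{0,1\}$, and $j\in\{1,2,3\}$.

*Guess and saturate a pointer*
$$p_{i,0}\vee p_{i,1}\leftarrow\qquad\quad p_{i,b}\leftarrow sat\qquad\quad \leftarrow\neg sat\tag{1}$$
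*Choose occurrences*
$$x^1_0\vee x^2_0\leftarrow\qquad\quad u_x\vee x^3_0\leftarrow\tag{2}$$
*Compare addresses with the pointer*
$$x^j_i\leftarrow x^j_{i-1},\ p_{i,\alpha_x^j(i)}\tag{3}$$
*Report a satisfied clause*
$$sat\leftarrow x^1_w\qquad\quad sat\leftarrow x^2_w,\,u_x\qquad\quad sat\leftarrow x^3_w\tag{4}$$

Let $S$ consist of $sat$ and the atoms $p_{i,b}$.

**Results.** We first verify the reduction.

**Lemma 4** (Structure & Correctness). *The program $\Pi_F$ is normalized and computable in polynomial time. Both $\mathcal G_{\Pi_F}-S$ and $\mathcal I_{\Pi_F}-S$ are disjoint unions of paths with $O(w)$ vertices each. The program is consistent iff $F$ is satisfiable.*

*Proof.* In the primal graph, the atoms of $x$ form the path
$$x^1_w,\dots,x^1_0,\ x^2_0,\dots,x^2_w,\ u_x,\ x^3_0,\dots,x^3_w .$$
In the incidence graph, each edge of this path is subdivided by one rule, and one more rule is attached at each end. The rules (1) become isolated vertices.

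Suppose $F$ has a satisfying assignment. Let $I$ contain $S$, all $x^1_i$ and $x^3_i$ for true $x$, and all $x^2_i$ and $u_x$ for false $x$. This is a model. Let $J\subseteq I$ be a model of the reduct. It contains the atoms of $I$ that occur in (2), and for some address $\delta$ it contains all $p_{i,\delta(i)}$. Clause $\delta$ has a true literal, so (3) and (4) give $sat\in J$. Then (1) and (3) give $J=I$.

Conversely, let $I$ be an answer set, so $S\subseteq I$. By support, $I$ contains exactly one atom of each rule (2). Make $x$ false iff $x_0^2,u_x\in I$, and suppose that clause $\delta$ is then false. Let $J\subseteq I$ be the closure under (3) of the atoms $p_{i,\delta(i)}$ and the atoms of $I$ that occur in (2). Then $x_w^j\in J$ iff $x_0^j\in I$ and $\alpha_x^j=\delta$.

If the first or third body in (4) holds in $J$, then $x$ is true and occurs positively in clause $\delta$. If the second holds, then $x$ is false and occurs negatively there. Both are impossible. So $J$ is a model of the reduct without $sat$, which contradicts the minimality of $I$. ∎

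**Theorem 3** (Path LB). *Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, consistency of normalized programs cannot be decided in time $2^{2^{o(k)}}\cdot\mathrm{poly}(n)$, where $k$ is the distance to disjoint paths, the feedback vertex size, or the treedepth of either $\mathcal G_\Pi$ or $\mathcal I_\Pi$.*

*Proof.* By Lemma 4, all these parameters are $O(\log s)$ for $\Pi_F$. Such an algorithm would therefore solve 3-SAT in time $2^{s^{o(1)}}$. ∎

Together with the previous sections, this gives the classification.

**Theorem 4** (Incidence Trichotomy). *Fix $c\ge3$ and a hereditary class $\mathcal C$. Consider consistency of $c$-programs, parameterized by the distance $k$ of $\mathcal I_\Pi$ to $\mathcal C$.*

1. *If $\mathcal C$ misses some path and some star forest, there is a polynomial kernel, and hence an algorithm running in time $2^{k^{O(1)}}\cdot\mathrm{poly}(n)$.*
2. *If $\mathcal C$ misses some path but contains all star forests, there is an algorithm running in time $2^{k^{O(1)}}\cdot\mathrm{poly}(n)$. There is no polynomial kernel unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*
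3. *If $\mathcal C$ contains all paths, there is neither an algorithm running in time $2^{2^{o(k)}}\cdot\mathrm{poly}(n)$ nor a polynomial kernel, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*

The proof is in the appendix.

**Theorem 5** (Primal Dichotomy). *Fix $c\ge3$ and a hereditary class $\mathcal C$, and let $k$ be the distance of $\mathcal G_\Pi$ to $\mathcal C$. If $\mathcal C$ has bounded treedepth, consistency of $c$-programs can be decided in time $2^{k^{O(1)}}\cdot\mathrm{poly}(n)$. Otherwise, it cannot be decided in time $2^{2^{o(k)}}\cdot\mathrm{poly}(n)$ unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*

*Proof.* The upper bound is Theorem 2. If $\mathcal C$ has unbounded treedepth, its members contain arbitrarily long paths. By Proposition 1 and Ramsey's theorem, $\mathcal C$ then contains all paths, all cliques, or all complete bipartite graphs.

In the first case $\mathcal C$ contains all disjoint unions of paths, and Theorem 3 applies. In the other cases, add constraints $\leftarrow a,b,\neg sat$ with $a,b\notin S$ to $\Pi_F$ until $\mathcal G_{\Pi_F}-S$ is complete or complete bipartite, respectively. Every model contains $sat$, so the answer sets do not change. The distance to $\mathcal C$ is again $O(\log s)$. ∎

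## Hardness for Every Fixed Treedepth

It remains to match the exponents of Theorem 2. We address clauses by points of $[K]^w$, where $w=e(c,d)$ and $[K]=\{1,\dots,K\}$. For $d\ge3$, our gadget for a variable can only reach points on one axis-parallel line, so we first rearrange the formula.

**Lemma 5** (Line Layout). *Fix $w\ge1$. A 3-CNF of size $s$ can be transformed in polynomial time into an equisatisfiable CNF with one clause $C_p$ for each $p\in[K]^w$, where $K=O(s^{1/w})$. For each variable $x$, the points whose clauses contain $x$ agree outside one coordinate $i(x)$.*

The proof is in the appendix.

**The Reduction.** Let $F$ be a formula as in Lemma 5. The set $S$ consists of $sat$ and the atoms $q_{i,\sigma}$ and $g_{i,\sigma}$ for $i\in[w]$ and $\sigma\in[K]$. They are governed by the following rules, where the fourth is present for $\sigma\ge2$.

*Guess and saturate a pointer*
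$$\leftarrow\neg sat\qquad q_{i,\sigma}\leftarrow sat\qquad g_{i,1}\leftarrow q_{i,1}\qquad g_{i,\sigma}\leftarrow g_{i,\sigma-1},q_{i,\sigma}\qquad sat\leftarrow g_{i,K}\tag{5}$$

Every model of (5) contains $S$. Now drop the constraint, as the reduct does. A model of the remaining rules either contains $S$, or it omits $sat$ and *points to* some $p\in[K]^w$, meaning that it omits all $q_{i,p_i}$. For every $p$, one model of the second kind is
$$J_p=\{q_{i,\sigma}\mid\sigma\ne p_i\}\cup\{g_{i,\sigma}\mid\sigma<p_i\}.$$
For $\Lambda\subseteq[w]$, let $Q_\Lambda(p)$ be the disjunction of the atoms $q_{i,p_i}$ with $i\in\Lambda$. Then $J_p$ satisfies $Q_\Lambda(p')$ iff $p$ and $p'$ differ on $\Lambda$.

Let $d\ge3$ and $L=2^d$, so that $w=(c-2)(L-1)+1$. Each variable $x$ gets its own gadget. Partition $[w]$ into blocks $\Lambda_2,\dots,\Lambda_L$ with $i(x)\in\Lambda_2$, where $\Lambda_L$ has size $c-1$ and the others have size $c-2$. For $j\ge3$, the disjunction $Q_{\Lambda_j}(p)$ is the same for all points $p$ whose clause contains $x$. Call it $Q_j$.

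For each of the two literals $\ell$ of $x$, take fresh atoms $a_1^\ell,\dots,a_{L-1}^\ell$. For $j\ge4$, the two literals share one atom $a_j^\ell=a_j$.

*Select at most one literal*
$$a_1^\ell\leftarrow\neg a_2^\ell\qquad a_2^\ell\leftarrow sat,\neg a_1^\ell\qquad a_4\leftarrow sat,\neg a_2^\ell\qquad\leftarrow\neg a_4\tag{6}$$
*Saturate the chain*
$$a_j^\ell\leftarrow sat\qquad\text{for } j=3\text{ and for }5\le j<L\tag{7}$$
*Start the chain at a selected literal*
$$a_2^\ell\vee Q_{\Lambda_2}(p)\leftarrow\neg a_1^\ell\qquad\text{for every }p\text{ with }\ell\in C_p\tag{8}$$
*Compare the remaining coordinates*
$$a_j^\ell\vee Q_j\leftarrow a_{j-1}^\ell\quad\text{for }3\le j<L,\qquad\quad Q_L\leftarrow a_{L-1}\tag{9}$$

**Results.**

**Lemma 6** (Structure & Correctness). *Rules (5)–(9) form a $c$-program $\Pi$ such that $\mathcal G_\Pi-S$ has treedepth at most $d$. The program is consistent iff $F$ is satisfiable.*

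*Proof.* Rules (8) and (9) have $c$ atoms, and all others have at most three. The path $a_1,\dots,a_{L-1}$ has a balanced elimination tree of height $d$. In it, $a_2$ is a child of $a_4$ and has the leaves $a_1$ and $a_3$ as children. Duplicating the subtree at $a_2$ gives an elimination tree for the gadget.

Suppose $F$ has a satisfying assignment. Let $I$ contain $S$, all $a_j^\ell$ with $j\ge3$, the atoms $a_2^\ell$ for true $\ell$, and the atoms $a_1^\ell$ for false $\ell$. This is a model. Let $J\subseteq I$ be a model of the reduct. If $sat\notin J$, then $J$ points to some $p$. Take a true literal $\ell\in C_p$. Rules (8) and (9) force $a_2^\ell,\dots,a_{L-1}^\ell$ into $J$, and then the last rule of (9) is violated. Hence $sat\in J$, and (5)–(7) give $J=I$.

Conversely, let $I$ be an answer set. It contains $S$ and all $a_j^\ell$ with $j\ge3$. Call $\ell$ *selected* if $a_2^\ell\in I$. By (6) and support, this is equivalent to $a_1^\ell\notin I$. No rule in (9) supports $a_4$, since each of their heads contains an atom of $S$. So $a_4$ is supported by a rule in (6), and at most one literal of each variable is selected.

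It remains to show that every clause $C_p$ contains a selected literal. Suppose one does not. We build a set $J\subseteq I$ that satisfies the reduct and omits $sat$. Start with $J_p$ and all atoms $a_1^\ell\in I$. This satisfies the reduct of (5)–(7). Note that rule (8) for $\ell$ and $p'$ is in the reduct only if $\ell$ is selected, in which case $p'\ne p$. Treat each gadget as follows.

- If $J_p$ satisfies some $Q_j$ with $j\ge3$, fix such a $j$ and add all $a_h^\ell\in I$ with $2\le h<j$. The rules (8) in the reduct, and the rules (9) of index below $j$, then hold by their first head atom. The rules of index $j$ hold by $Q_j$, and all later rules have false bodies.
- Otherwise, add nothing. All rules (9) have false bodies. For a rule (8) in the reduct, $p'$ agrees with $p$ outside $\Lambda_2$. So it differs from $p$ on $\Lambda_2$, and the rule holds.

This contradicts the minimality of $I$. ∎

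**Theorem 6** (Treedepth Distance LB). *Fix $c\ge3$, $d\ge1$, and $\varepsilon>0$. Under SH, consistency of $c$-programs cannot be decided in time $2^{O(k^{e(c,d)-\varepsilon})}\cdot\mathrm{poly}(n)$, where $k$ is the distance of $\mathcal G_\Pi$ to treedepth at most $d$.*

*Proof.* We may assume $\varepsilon<1$. Let $w=e(c,d)$. For $d\ge3$, Lemmas 5 and 6 give a polynomial-time reduction from 3-SAT with $k\le2wK+1=O(s^{1/w})$. The appendix gives such reductions for $d\le2$. The excluded algorithm would therefore solve 3-SAT in time $2^{O(s^{1-\varepsilon/w})}$. ∎

## Discussion and Conclusion

For bounded rule size, single-exponential time extends well below vertex cover size. It holds for the distance to every fixed treedepth, and among hereditary deletion distances it goes no further unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. On the primal graph of normalized programs, the optimal degrees under SH are $1,3,8,16,32,\dots$ for $d=1,2,3,4,5,\dots$.

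The first two values are exceptional because of limited choice. At depth one, the deleted atoms determine the only possible answer set. At depth two, any choice sets the center of a star to false in one of its two options, which shortens the clauses that matter. From depth three on, a parent can make its children compete, as in (6), and the bound of Lemma 3 is reached.

**Future Work.** We have determined exact exponents only for the primal graph. The incidence graph should be treated next, as should the factor $\log k$ at depth two. It also remains open to classify the deletion distances of the incidence graph when rule size is unbounded.

## Additional Proofs for Vertex Cover

**Proof of Theorem 1(2).** Find a minimum vertex cover of $\mathcal I_\Pi$ by branching. It consists of a set $A$ of atoms and a set $R$ of rules. Atoms outside $A$ occur only in $R$, and rules outside $R$ use only atoms of $A$.

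A *guess* consists of sets $X\subseteq A$ and $P\subseteq Q\subseteq R^+\subseteq R$. There are at most $4^k$ guesses. Put $I_0=X\cup\bigcup_{r\in R^+}B_r^+$. Let $\Pi_0$ contain $H_r\leftarrow B_r^+$ for each $r\in R^+\setminus Q$ and for each $r\in\Pi\setminus R$ that is active under $X$. The guess is *valid* if

- $I_0\cap A=X$ and $|I_0|\le k$;
- $I_0$ meets no negative body in $R^+$ and no head in $P$;
- $I_0$ is a minimal model of $\Pi_0$.

Validity can be tested in time $2^k\cdot\mathrm{poly}(n)$.

A *candidate* for $p\in P$ is an atom of $H_p\setminus(A\cup I_0)$ that lies in no other head of $P$, in no head of $R^+\setminus Q$, and in no negative body of $R^+$. Different rules of $P$ have disjoint sets of candidates.

We claim that $\Pi$ is consistent iff, for some valid guess, one can choose a candidate $w_p$ for each $p\in P$ such that $W=\{w_p\mid p\in P\}$ and $I=I_0\cup W$ satisfy:

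- (a) $W$ meets the head of every rule in $Q$;
- (b) no rule of $R\setminus R^+$ is active under $I$.

Suppose such a choice exists. The rules active under $I$ are those of $R^+$ and those outside $R$ that are active under $X$. Their positive bodies lie in $I_0$, and $W$ meets their heads exactly for the rules in $Q$. Hence, for all $J_0\subseteq I_0$,
$$J_0\cup W\models\Pi^I\iff J_0\models\Pi_0.\tag{$**$}$$
So $I\models\Pi^I$. If $J\subseteq I$ is a model of $\Pi^I$, then so is $J\cup W$, and $(**)$ gives $I_0\subseteq J$. Each rule $p\in P$ then forces $w_p\in J$. Thus $I$ is an answer set.

Conversely, let $I$ be an answer set. Let $X=I\cap A$, and let $R^+$ be the set of active rules in $R$. This defines $I_0$. Let $W=I\setminus I_0$, and let $Q$ be the set of rules in $R^+$ whose heads meet $W$. Let $P$ contain one supporting rule for each atom of $W$.

The atoms of $I\setminus A$ have distinct supporting rules in $R$, so $|I|\le k$. Equivalence $(**)$ holds as before, and it shows that $I_0$ is a minimal model of $\Pi_0$. The other conditions follow directly from the definitions of activity and support. This proves the claim.

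It remains to find the choice for a valid guess. Condition (b) holds automatically for a rule $r$ if $B_r^-$ meets $I_0$, or if $B_r^+\setminus I_0$ contains an atom that is not a candidate. Otherwise, it holds iff for some $p$ we have $w_p\in B_r^-$ or $B_r^+$ contains a candidate for $p$ other than $w_p$.

So each candidate settles (a) or (b) for a fixed subset of $R$, and the chosen candidates must together settle a prescribed subset. We process $P$ rule by rule and store the subsets of $R$ that can be settled so far. This takes time $2^k\cdot\mathrm{poly}(n)$ per guess. ∎

## Additional Proofs for Bounded Treedepth

**Proof of Theorem 2 for $d=2$.** Fix $X\subseteq S$ that satisfies the rules inside $S$. Consider a tree of the elimination forest, with root $z$. By Lemmas 1 and 2, it has at most one admissible set that omits $z$ and at most one that contains $z$. These sets and their traces are computable in time $2^{O(k)}\cdot\mathrm{poly}(n)$.

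Discard $X$ if some tree has no admissible set. Call $z$ *free* if its tree has two. In that case, let $E_z^0$ be the trace of the set omitting $z$, and let $E_z^1$ be the other trace. Let $E^*$ be the intersection of the traces of all other trees and of the rules inside $S$. For a set $Z$ of free roots, put
$$E(Z)=E^*\cap\bigcap_{z\in Z}E_z^0\ \cap\bigcap_{z\text{ free},\ z\notin Z}E_z^1 .$$
We always have $X\in E(Z)$. By Lemma 1, $X$ extends to an answer set iff $E(Z)=\{X\}$ for some $Z$.

Let $\mathcal W$ be the set of clauses over $S$ with at most $w_2$ literals, and let $\mathcal N$ be the set of those with at most $w_1-1=2c-3$ literals. A clause *holds* in a trace if all members of the trace satisfy it. Substituting the values given by $X$ for the variables $\hat a$ in Lemma 3 and $(*)$, we obtain two facts.

- (i) If $J\subseteq X$ satisfies all clauses of $\mathcal W$ that hold in $E_z^1$, then $J\in E_z^1$.
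- (ii) If $J\in E_z^1$ satisfies all clauses of $\mathcal N$ that hold in $E_z^0$, then $J\in E_z^0$. This uses $E_z^1\subseteq\mathrm{base}_z(X)$.

For each $C\in\mathcal N$, mark $|\mathcal W|+1$ free roots $z$ such that $C$ holds in $E_z^0$, or all of them if there are fewer. We claim that for every $Z$ there is a set $Z'$ of at most $|\mathcal N|$ marked roots with $E(Z')\subseteq E(Z)$.

For each $C\in\mathcal W$ that holds in $E_z^1$ for some free $z\notin Z$, *reserve* one such $z$. For each $C\in\mathcal N$ that holds in $E_z^0$ for some $z\in Z$, put into $Z'$ a marked, unreserved root $z'$ such that $C$ holds in $E_{z'}^0$. Such a root exists, because either $z$ itself is marked or $|\mathcal W|+1$ roots were marked for $C$.

Let $J\in E(Z')$. Reserved roots lie outside $Z'$, so (i) gives $J\in E_z^1$ for every free $z\notin Z$. For $z\in Z\cap Z'$ we have $J\in E_z^0$ directly. For $z\in Z\setminus Z'$ we have $J\in E_z^1$, and (ii) gives $J\in E_z^0$. This proves the claim.

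There are $k^{O(1)}$ marked roots, and $|\mathcal N|=O(k^{2c-3})$. So it suffices to try $2^{O(k^{2c-3}\log k)}$ sets $Z'$ for each of the $2^{O(k)}$ sets $X$. ∎

## Additional Proofs for the Classification

**Proof of Theorem 4.** For (3), the class contains all disjoint unions of paths, so Theorem 3 applies. A polynomial kernel followed by exhaustive search would run in time $2^{k^{O(1)}}\cdot\mathrm{poly}(n)$, so it is excluded as well. The kernel lower bound in (2) follows from Proposition 4.

Now suppose that $\mathcal C$ misses a path. Let $D$ be a set of $k$ vertices with $H=\mathcal I_\Pi-D\in\mathcal C$. Rules have degree at most $c$, so $H$ has no subgraph $K_{c+1,c+1}$. By Proposition 1, there is a constant $L$ such that $H$ has no path on $L$ vertices. Hence $H$ has an elimination forest of height less than $L$.

*The algorithm in (2).* Let $S$ contain the atoms in $D$ and the atoms of the rules in $D$, so $|S|\le ck$. In the elimination forest of $H$, replace each rule by a chain of its atoms. Then keep only the topmost copy of each atom outside $S$, and suppress all other nodes.

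All copies of an atom are comparable with its original node, so the topmost copy is an ancestor of all the others. Two atoms outside $S$ that share a rule therefore lie on one path from a root. Thus $\mathcal G_\Pi-S$ has treedepth at most $cL$, and Theorem 2 applies. The algorithm does not need to know $D$.

*The kernel in (1).* Since $\mathcal C$ is hereditary and misses a star forest, there is a $t\ge2$ such that $H$ has no induced union of $t$ stars $K_{1,t}$. Put $b=t^L$, and call a component *large* if it has more than $b$ vertices.

A large component of an induced subgraph of $H$ has a vertex of degree at least $t$. Being bipartite, it contains an induced $K_{1,t}$. So every induced subgraph of $H$ has fewer than $t$ large components. Delete from each large component a vertex that lowers its treedepth, and repeat. After at most $L$ rounds no large component remains. Hence some $k+tL$ vertices of $\mathcal I_\Pi$ meet every connected set of $b+1$ vertices.

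The kernelization greedily deletes connected sets of $b+1$ vertices from $\mathcal I_\Pi$. This gives a set $D'$ of $O(k)$ vertices whose deletion leaves no large component. Let $S$ contain the atoms in $D'$ and the atoms of the rules in $D'$, and take these atoms as outer. The program splits into the rules of $D'$ and one part for each component. Each such part has at most $b$ rules and at most $b$ inner atoms.

Say that two parts have the same *type* if they are equal up to renaming inner atoms. There are $O(k^{bc})$ types. Keep the rules of $D'$ and $2^b$ parts of each type, or all of them if there are fewer. The result has size $k^{O(1)}$.

Identify the inner atoms of parts of the same type. By Lemma 1, whether an interpretation is an answer set depends only on its restriction to $S$ and, for each type, on the *set* of inner interpretations that occur in parts of that type. There are at most $2^b$ inner interpretations per type. So the same sets can be realized before and after the deletion, and consistency is preserved. ∎

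## Additional Proofs for Fixed Treedepth Hardness

**Proof of Lemma 5.** We route every occurrence through an intermediate point, in the manner of Valiant and Brebner (1981).

Make the formula regular. Choose $\kappa=O(s^{1/w})$ such that $\kappa^w$ bounds the numbers of variables and clauses. Let $K=10\kappa$, and partition $[K]$ into sets $A$, $B$, and $M$ of sizes $\kappa$, $\kappa$, and $8\kappa$. Give the variables distinct addresses in $A^w$, and the clauses distinct addresses in $B^w$.

Process the literal occurrences one at a time. Consider an occurrence of $\ell$ with variable address $\alpha$ and clause address $\beta$. A choice of $\rho\in M^w$ defines, for $1\le i\le w$, the points
$$P_i=(\rho_1,\dots,\rho_i,\alpha_{i+1},\dots,\alpha_w),\qquad P_{w+i}=(\beta_1,\dots,\beta_i,\rho_{i+1},\dots,\rho_w).$$
Consecutive points differ in one coordinate, and $P_{2w}=\beta$. We want $P_1,\dots,P_{2w-1}$ to be unused so far. Points with different indices use different patterns of $A$, $B$, and $M$, so only points with equal indices can collide.

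For $1\le i\le w$, at most $3\kappa^i$ occurrences have a variable address ending in $\alpha_{i+1},\dots,\alpha_w$. Each of them excludes at most a fraction $(8\kappa)^{-i}$ of the choices for $\rho$ through a collision at $P_i$. In the same way, for $1\le i<w$, collisions at $P_{w+i}$ exclude at most a fraction $3\cdot8^{-(w-i)}$. The total is below $6\sum_{i\ge1}8^{-i}=6/7$. So a suitable $\rho$ exists, and exhaustive search finds it in polynomial time.

Put $y_0=\ell$, and take fresh variables $y_1,\dots,y_{2w-1}$. Place the clause $y_{j-1}\vee\neg y_j$ at $P_j$ for $1\le j<2w$. Replace the occurrence of $\ell$ by $y_{2w-1}$ in its clause, which is placed at $\beta$. Satisfiability is preserved, since $y_{2w-1}$ implies $\ell$ and all $y_j$ may be given the value of $\ell$.

Each $y_j$ occurs only at $P_j$ and $P_{j+1}$. An original variable occurs only at points of the form $(\rho_1,\alpha_2,\dots,\alpha_w)$. Finally, fill each unused point with a clause $y\vee\neg y$ on a fresh variable. ∎

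**Reductions for Theorem 6 with $d\le2$.** For $d=1$, the program of Proposition 4 has primal vertex cover size $O(s)$.

For $d=2$, apply Lemma 5 with $w=2c-3$. Split $[w]$ into a block $\Lambda_1$ of size $c-1$ and a block $\Lambda_2$ of size $c-2$. Take the rules (5), and add $x\leftarrow\neg\bar x$ and $\bar x\leftarrow\neg x$ for each variable $x$. For every point $p$ and every $\ell\in C_p$, add
$$a_{\ell,p}\leftarrow sat\qquad\quad a_{\ell,p}\vee Q_{\Lambda_1}(p)\leftarrow\qquad\quad Q_{\Lambda_2}(p)\leftarrow a_{\ell,p},\,\ell ,$$
where a negative literal $\ell=\neg x$ is read as default negation. This is a $c$-program. Deleting $S$ from its primal graph leaves stars centered at the atoms $x$, so $k=O(s^{1/w})$.

Every answer set consists of $S$, all atoms $a_{\ell,p}$, and exactly one of $x,\bar x$ for each variable. Each set $I$ of this form is a model and represents an assignment. We show that $I$ is an answer set iff this assignment satisfies the formula.

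Suppose the assignment is satisfying, and let $J\subseteq I$ be a model of the reduct. Then $J$ agrees with $I$ on all $x$ and $\bar x$. If $J$ pointed to some $p$, a true literal $\ell\in C_p$ would force $a_{\ell,p}\in J$, and the third rule would be violated. So $sat\in J$, and hence $J=I$.

Suppose instead that $C_p$ is false. Extend $J_p$ by the atoms $x,\bar x$ in $I$, and by all $a_{\ell,p'}$ for which $p'$ agrees with $p$ on $\Lambda_1$. The first two rules hold in this set. If the third rule for $(\ell,p')$ is in the reduct and has a true body, then $\ell$ is true, so $p'\ne p$. Since $p'$ agrees with $p$ on $\Lambda_1$, it differs from $p$ on $\Lambda_2$, and the head holds. This is a model of the reduct without $sat$, so $I$ is not an answer set. ∎
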